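# Persistent breakdown of an algorithm for $J$-spectral factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Janashia–Lagvilava type algorithm for $J$-spectral factorization has a truncation order $N$ as a parameter, and for each $N$ it fails on certain exceptional data. We ask whether increasing $N$ always removes the failure. We consider continuous matrix functions whose leading principal submatrices are all nonsingular and have $J$-spectral factorizations. For every indefinite signature, this class contains a dense set of functions, with modulus of continuity $O(1/\log(1/t))$, on which the algorithm breaks down for all large $N$. For functions of the class with modulus of continuity $o(1/\log(1/t))$, the algorithm converges. If truncation is replaced by Fejér means, it converges on the whole class.**

***Index Terms*—$J$-spectral factorization, Janashia–Lagvilava method, Hankel operators, Dini–Lipschitz condition.**

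## I. Introduction

Matrix spectral factorization and its indefinite counterpart are basic tools of prediction and control theory. The Janashia–Lagvilava method computes the former without assuming rationality. It truncates the Fourier series of a triangular factor at order $N$, and then makes the leading principal submatrices analytic one after another by means of unitary matrix polynomials. Each step is always possible. The results converge in $L_2$ for every integrable positive definite matrix function with a log-integrable determinant [1].

Ephremidze and Spitkovsky [2] carried the method over to $J$-spectral factorization, including non-rational data. Here the required $J$-unitary polynomials exist only "almost surely": for each $N$ there are exceptional data. A single step, with fixed polynomial data, was studied further in [3] by Wiener–Hopf methods. We know of no earlier theorem on the behavior of this algorithm as $N\to\infty$.

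In the present paper we ask whether a user who meets an exceptional case can always escape it by increasing $N$. This looks plausible when the factorization exists and is well conditioned, since failure for all large $N$ requires infinitely many coincidences. We show that these coincidences nevertheless occur for a dense set of continuous data, and we find the order of smoothness that excludes them. We also give a $4\times4$ example on which the algorithm fails for every $N\ge1$.

Two ingredients are classical. The link between factorization of Hermitian matrix functions and singular values of Hankel operators goes back to [4]. Continuous functions with no uniformly convergent subsequence of Fourier sums were constructed by Men'shov and, with a prescribed modulus of continuity, by Oskolkov [5]. Lemma 4 below is a construction of this kind. Large Fourier sums do not in themselves cause a breakdown, which requires an operator to be exactly singular. The new step is a convexity argument (Theorem 3) that produces exact singularity at every large order by a summable sequence of corrections.

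## II. Formulation of the problem

Let $J=\operatorname{diag}(J_1,\dots,J_r)$, $J_k=\pm1$. A *$J$-spectral factorization* of a Hermitian matrix function $S$ on the unit circle $\mathbb T$ is a representation
$$S=S_+JS_+^*,$$
where the entries of $S_+$ belong to the Hardy space $L_2^+$ and $\det S_+$ is outer. If it exists, we call $S$ *factorable*. We write $[S]_m$ for the leading principal $m\times m$ submatrix, and use the signature $[J]_m$ for it.

Let $\mathcal S_J$ be the class of continuous Hermitian $S$ such that, for $m=1,\dots,r$,
$$J_1\cdots J_m\det[S]_m>0\ \text{ on }\mathbb T\quad\text{and}\quad [S]_m\text{ is factorable}.$$
Thus every factor that the algorithm tries to approximate exists. We give $\mathcal S_J$ the uniform metric.

The algorithm of [2] runs as follows. Write
$$S=B\operatorname{diag}(J_1w_1,\dots,J_rw_r)B^*,$$
where $B=(b_{ij})$ is lower triangular with unit diagonal and $w_j>0$. Let $f_j^+$ be the outer function with $|f_j^+|^2=w_j$ and $f_j^+(0)>0$. Then $S=MJM^*$, where
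$$M=B\operatorname{diag}(f_1^+,\dots,f_r^+).$$
Replace each entry $\xi_{ij}=b_{ij}f_j^+$, $i>j$, by its truncated Fourier series
$$\sum\nolimits_{n\ge-(i-j)N}c_n\{\xi_{ij}\}z^n. \tag{1}$$
Call the result $M_N$, and put $S_N=M_NJM_N^*$.

Start with $Q_1=M_N$. For $m=2,\dots,r$, look for an $m\times m$ matrix function $U_m$ such that:

- $U_m[J]_mU_m^*=[J]_m$, and $\det U_m$ is constant;
- the first $m-1$ rows are polynomials in $z$ and the last row is a polynomial in $z^{-1}$, all of degree at most $(m-1)N$;
- $[Q_{m-1}]_mU_m$ is analytic.

Then put $Q_m=Q_{m-1}\operatorname{diag}(U_m,I_{r-m})$. The output $S_N^+=Q_r$ is a $J$-spectral factor of $S_N$.

We say that the algorithm *breaks down at $N$* if some $U_m$ does not exist. This notion does not refer to the particular linear system or normalization used to compute $U_m$.

Let $\omega(S,t)$ denote the modulus of continuity of $S$.

**Theorem 1.** *Let $J$ be indefinite, $S^0\in\mathcal S_J$, and $\varepsilon>0$. There exists $S\in\mathcal S_J$ with*
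$$\|S-S^0\|_\infty<\varepsilon,\qquad \omega(S,t)=O\big(1/\log(1/t)\big),$$
*such that, for every sufficiently large $N$, the function $S_N$ is not factorable. In particular, the algorithm breaks down at every such $N$.*

**Theorem 2.** *Let $S\in\mathcal S_J$, and assume one of the following:*

*(a) $\omega(S,t)=o\big(1/\log(1/t)\big)$;*

*(b) in place of (1), the algorithm uses $(\sigma_Nb_{ij})f_j^+$, where $\sigma_N$ is the $N$th Fejér mean.*

*Then there is no breakdown for large $N$, and there are constant $J$-unitary matrices $C_N$ such that $S_N^+C_N\to S_+$ in $L_p$ for every $p<\infty$.*

**Corollary.** *Let $J$ be indefinite. For every $S\in\mathcal S_J$ outside a set of the first Baire category, either the algorithm breaks down at infinitely many $N$, or its outputs are unbounded in $L_2$ however they are normalized.*

## III. Notation and standard facts

The *frequencies* of $f$ are the indices $n$ with $c_n\{f\}\ne0$. The subspaces $L_p^+$ and $L_p^-$ of $L_p(\mathbb T)$ consist of the functions with only nonnegative and only negative frequencies, respectively. The corresponding projections are $P_+$ and $P_-$. Arc length is normalized to total mass one, and $E_{ij}$ denotes a matrix unit.

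We use the following classical facts (see, e.g., [6]).

- A continuous $f$ lies within $O(\omega(f,1/n))$ of a Laurent polynomial of degree $n$ (Jackson).
- A Laurent polynomial $f$ of degree $n$ satisfies $\omega(f,t)\le nt\|f\|_\infty$ (Bernstein), and hence $\|f\|_\infty\le Cn^{1/p}\|f\|_p$.
- The projection onto $n$ consecutive frequencies has norm $O(\log n)$ on $L_\infty$.
- The projections $P_\pm$ are bounded on $L_p$ for $1<p<\infty$.
- The sums $\sum_{j=1}^n(\sin j\theta)/j$ are uniformly bounded.

For bounded $G$ and $\psi$, put
$$T(G)=P_-G|_{L_2^-},\qquad H_\psi=P_-\psi|_{L_2^+}.$$
If $\Psi$ and $\Psi^{-1}$ are bounded and analytic, then
$$T(\Psi G\Psi^*)=T(\Psi)T(G)T(\Psi)^*,\qquad T(\Psi)^{-1}=T(\Psi^{-1}). \tag{2}$$
For $\psi=\sum_{k\ge1}\gamma_kz^{-k}$, we write $\psi_n=\sum_{k\le n}\gamma_kz^{-k}$. In the bases $z^j$ and $z^{-i-1}$, the operator $H_\psi$ has the Hankel matrix $(\gamma_{i+j+1})_{i,j\ge0}$.

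For a self-adjoint operator $A$, let $A_+$ be its positive part and $\nu(A)$ the dimension of its negative spectral subspace. A perturbation of rank $k$ changes $\nu$ by at most $k$.

The next two lemmas are standard factorization theory (cf. [3], [7]). We include proofs in the form that we need.

**Lemma 1.** *Let $G$ be Hermitian of signature $J$, with $G^{\pm1}\in L_\infty$.*

*(a) If $G$ is factorable, then $G_+^{-1}\in L_2^+$, the factor is unique up to a constant $J$-unitary right multiplier, and $T(G)$ is injective.*

*(b) If $G$ is continuous and $T(G)$ is injective, then $G$ is factorable. If, moreover, Hermitian $G_N\in L_\infty$ tend uniformly to $G$, then for large $N$ they have $J$-spectral factors that tend to $G_+$ in every $L_p$, $p<\infty$.*

*Proof:* (a) The function $G_+^{-1}=JG_+^*G^{-1}$ belongs to $L_2$ and to the Smirnov class, hence to $L_2^+$. The quotient of two factors is $J$-unitary and belongs to $L_1^+$ together with its inverse, so it is constant. If $y\in L_2^-$ and $Gy\in L_2^+$, then $JG_+^*y=G_+^{-1}Gy\in L_1^-\cap L_1^+$. Hence $y=0$.

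(b) The symbol $G$ is continuous and nonsingular, and its determinant has winding number zero. By the Gohberg–Krein theorem [7], $T(G)$ is therefore Fredholm of index zero on $L_p^-$. Being injective, it is invertible for $2\le p<\infty$. Put
$$Y=I-T(G)^{-1}P_-G,\qquad X=GY.$$
Both $X$ and $Y^*$ are analytic, so the Hermitian function $Y^*GY=Y^*X$ equals the constant $C=X(0)$. If $Cv=0$, then $z^{-1}Yv\in\ker T(G)$, whence $v=0$. Thus $C$ is invertible and has signature $J$, and
$$G=XC^{-1}X^*,\qquad X^{-1}=C^{-1}Y^*.$$
Writing $C^{-1}=RJR^*$, we obtain the factor $XR$.

For large $N$ the same construction applies to $G_N$ and gives $X_N\to X$ in $L_p$ and $C_N\to C$. We can choose $R_N\to R$, because $R\mapsto RJR^*$ is a submersion into the Hermitian matrices at every invertible $R$. ∎

In particular, $\mathcal S_J$ is open in the space of continuous Hermitian matrix functions.

We say that a bounded lower triangular $A$ is *of type $N$* if its diagonal entries and their reciprocals are bounded and analytic, and its $(i,j)$ entry has no frequencies below $-(i-j)N$. The last condition means that $ZAZ^{-1}$ is analytic, where $Z=\operatorname{diag}(z^N,\dots,z^{rN})$. Hence $A^{-1}$ is of type $N$ as well.

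**Lemma 2.** *If $A$ is of type $N$ and all $[AJA^*]_m$ are factorable, then the recursion started with $Q_1=A$ does not break down.*

*Proof:* Suppose that the steps before the $m$th have been performed. Then
$$[Q_{m-1}]_m=[A]_m\begin{pmatrix}W&0\\0&1\end{pmatrix}=\begin{pmatrix}\Phi&0\\0&1\end{pmatrix}F,\qquad F=\begin{pmatrix}I&0\\ \zeta&f\end{pmatrix}. \tag{3}$$
Here $W$ is a $[J]_{m-1}$-unitary Laurent polynomial with constant determinant, and $\Phi^{\pm1}$, $f^{\pm1}$ are bounded and analytic. The $j$th row of $W=[A]_{m-1}^{-1}\Phi$ has no frequencies below $-(j-1)N$. Therefore $\zeta$ has none below $-n$, where $n=(m-1)N$.

By (3), $F[J]_mF^*$ has a $[J]_m$-spectral factor $X$. The function $U=F^{-1}X$ is $[J]_m$-unitary. Its determinant is outer and unimodular, hence constant. Its first $m-1$ rows are analytic, and its last row has no frequencies below $-n$.

The identity $U^*=[J]_mX^{-1}F[J]_m$ shows that the first $m-1$ rows of $U$ have no frequencies above $n$, and that the last row has none above $0$. So we can take $U_m=U$. ∎

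## IV. The main observation

In this section we show that a very small change in the last coefficient of a polynomial can force exact singularity.

Let $\Lambda$ be the set of positive integers $n$ that are divisible by a power of two not smaller than $n^{19/20}$. It contains all powers of two. An interval $[x,2x)$ with $x\ge1$ contains at most $2x^{1/20}$ elements of $\Lambda$, so
$$\sum_{n\in\Lambda,\ n\ge x}n^{-1/10}=O(x^{-1/20}). \tag{4}$$

Let $w>0$ be continuous and piecewise linear in $\arg z$, and suppose that it attains its minimum $\mu$ at a single point. Then there are $h,\kappa>0$ such that
$$\{w<x\}\text{ is an arc of length }\kappa(x-\mu)\quad\text{for }\mu<x\le\mu+h. \tag{5}$$
Suppose that a self-adjoint operator $\Delta(\psi)$ on $L_2^-$ is assigned to each polynomial $\psi\in L_2^-$. Assume that it depends on $\psi$ continuously with respect to the uniform and operator norms, and that
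$$\operatorname{rank}\big(\Delta(\psi)-T(w)+H_\psi H_\psi^*\big)\le\varrho, \tag{6}$$
where $\varrho$ does not depend on $\psi$.

**Theorem 3.** *There is $n_0=n_0(w,\varrho)$ with the following property. Let $n\in\Lambda$, $n\ge n_0$, and let $\psi=\sum_{k\in\Lambda,\,k\le n}\gamma_kz^{-k}$ satisfy*

*(i) $\|\psi\|_\infty^2\le\mu+h/3$;*

*(ii) $H_\psi$ has at least $n^{19/20}$ singular values greater than $\sqrt\mu$.*

*Then $\Delta(\psi+\delta z^{-n})$ has a nontrivial kernel for some real $\delta$ with $|\delta|\le n^{-1/10}$.*

*Remark 1.* An eigenvalue close to zero would not be enough, since it need not cross zero as $\delta$ varies. We follow the total number of negative eigenvalues instead. Condition (5) makes this number, up to a small error, a convex function of $\delta$ that cannot be constant.

The count uses the familiar comparison of Toeplitz matrices with circulants.

**Lemma 3.** *Let $d$ be a sufficiently large divisor of $n$, and let $\chi=\sum_{j=1}^{n/d}\gamma_{jd}z^{-jd}$ satisfy $\|\chi\|_\infty^2\le\mu+h/2$. Then*
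$$\nu\big(T(w)-H_\chi H_\chi^*\big)=\kappa\operatorname{tr}\big(H_\chi H_\chi^*-\mu I\big)_++O(n/\sqrt d).$$
*The threshold for $d$ and the implied constant depend only on $w$.*

*Proof:* The matrix of $H_\chi$ vanishes outside its $n\times n$ corner. That corner equals $\Gamma\otimes V_d$, where $\Gamma=(\gamma_{(i+j+1)d})_{0\le i,j<n/d}$ and $V_d$ is the $d\times d$ reversal matrix. Hence
$$H_\chi H_\chi^*=(\Gamma\Gamma^*\otimes I_d)\oplus0.$$
Denote the eigenvalues of $\Gamma\Gamma^*$ by $x_1,\dots,x_{n/d}$. They do not exceed $\mu+h/2$.

By Jackson's theorem, there are real Laurent polynomials $v_-\le w\le v_+$ of degree at most $\sqrt d$ with $\|w-v_\pm\|_\infty=O(1/\sqrt d)$. For large $d$, this error is less than $\min(\mu,h/2)$. Since $\nu$ is monotone, it suffices to prove the formula with $T(v)$ in place of $T(w)$, for $v=v_\pm$.

Let $C$ be the $d\times d$ circulant with symbol $v$. Its eigenvalues are the values of $v$ at the $d$th roots of unity. The banded matrix $T(v)$ differs from $(I_{n/d}\otimes C)\oplus T(v)$ only in the rows within distance $\sqrt d$ of $0,d,2d,\dots,n$. The difference thus has rank $O(n/\sqrt d)$.

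The summand $T(v)$ is positive. So, up to this error, we have to count the pairs $(j,l)$ with $0\le j<d$ and $v(e^{2\pi ij/d})<x_l$. By (5), for each $l$ there are $\kappa d(x_l-\mu)_++O(\sqrt d)$ such $j$. Summation over $l$ gives the result. ∎

*Proof of Theorem 3:* Let $d$ be the power of two with $n^{2/3}/2<d\le n^{2/3}$. It divides $n$. Let $\chi$ be the sum of the terms of $\psi$ whose frequencies are divisible by $d$. It is an average of rotations of $\psi$, so $\|\chi\|_\infty\le\|\psi\|_\infty$.

If $k\in\Lambda$ is not divisible by $d$, then $k^{19/20}<d$, so $k<n^{40/57}$. Therefore
$$\operatorname{rank}H_{\psi-\chi}\le n^{40/57}. \tag{7}$$
Regard $H=H_\chi$ as an $n\times n$ matrix. The operator $H_{z^{-n}}$ then becomes the unitary matrix $V=V_n$. Put
$$\varphi(\delta)=\operatorname{tr}\big((H+\delta V)(H+\delta V)^*-\mu I\big)_+.$$
For large $n$ and $|\delta|\le n^{-1/10}$, Lemma 3 applies to $\chi+\delta z^{-n}$. Together with (6) and (7), it gives
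$$\nu\big(\Delta(\psi+\delta z^{-n})\big)=\kappa\varphi(\delta)+O(n^{40/57}). \tag{8}$$

Let $\Pi$ be the spectral projection of $HH^*$ for $(\mu,\infty)$. By (ii) and (7), $\operatorname{rank}\Pi\ge n^{19/20}/2$ for large $n$. Every Hermitian matrix $A$ satisfies $\operatorname{tr}A_+\ge\operatorname{tr}(\Pi A)$. Hence, for real $\delta$,
$$\varphi(\delta)\ge\varphi(0)+2\delta\operatorname{Re}\operatorname{tr}(\Pi VH^*)+\delta^2\operatorname{rank}\Pi.$$
Choose $\delta_*=\pm n^{-1/10}$ so that the middle term is nonnegative. Then
$$\varphi(\delta_*)-\varphi(0)\ge\tfrac12n^{3/4}.$$
Since $3/4>40/57$, the left-hand side of (8) takes different values at $0$ and $\delta_*$ when $n$ is large.

The number $\nu$ is constant along a continuous path of invertible self-adjoint operators. Thus $\Delta(\psi+\delta z^{-n})$ is not invertible for some $\delta$ between $0$ and $\delta_*$. It is a finite rank perturbation of the invertible operator $T(w)$, so it has a nontrivial kernel. ∎

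## V. Description of the construction

We prove Theorem 1 by three procedures.

**Procedure 1.** We construct a small continuous function whose partial sums, after scaling, satisfy (i) and (ii).

**Lemma 4.** *For every $\epsilon>0$ there is a continuous $g\sim\sum_{n\in\Lambda}\gamma_nz^{-n}$ with $\|g\|_\infty<\epsilon$ and $\omega(g,t)=O(1/\log(1/t))$ such that, for all large $n$, $\|g_n\|_\infty\le1+\epsilon$ and $H_{g_n}$ has at least $n^{19/20}$ singular values not smaller than $1-\epsilon$.*

*Proof:* All implied constants in this proof are absolute.

*Step 1: the blocks.* Take a large integer $m_1$ and put
$$m_{k+1}=m_k+\lfloor m_k/300\rfloor,\quad a_k=2^{m_k},\quad d_k=a_k^{290},\quad N_k=a_k^{300}.$$
The numbers $m_k$ grow geometrically. We have $4<N_{k+1}/N_k\le a_k$, and $d_{k+1}/d_k$ is an even integer not exceeding $a_k$.

At stage $k$, write $a=a_k$ and $d=d_k$, and take the Fejér-type polynomial
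$$q(u)=\frac1\ell\sum_{a^8<j\le a^9}\frac{u^j-u^{-j}}{j},\qquad \ell=\sum_{a^8<j\le a^9}\frac1j\asymp m_k.$$
For the integers $l$ with $0\le l<(N_{k+1}-N_k)/(a^8d)$, of which there are fewer than $a^3$, define
$$n_l=N_k+la^8d,\qquad u_l(z)=-e^{-il/a^4}z^d,\qquad \beta_{k,l}=z^{-n_l}q(u_l).$$
If $-n$ is a frequency of the block $\beta_{k,l}$, then $d\mid n$ and $N_k/2\le n\le2N_{k+1}$. Since $a^{290}\ge(2a^{301})^{19/20}$, we have $n\in\Lambda$.

The *peak set* of this block is
$$\Omega_{k,l}=\{z\in\mathbb T:|\arg u_l(z)|<a^{-4}/2\}.$$
The peak sets of one stage are pairwise disjoint. They are also disjoint from those of the next stage. Indeed, on $\Omega_{k,l}$ we have $|\arg(-z^{d_k})|<1/a_k$, and hence $|\arg z^{d_{k+1}}|<1$. On the peak sets of stage $k+1$, however, $|\arg(-z^{d_{k+1}})|<1$.

By a *section* of $q$ we mean the sum of its terms with exponents above a given bound. The boundedness of the sine sums gives $\|q\|_\infty=O(1/m_k)$. Every section therefore has modulus at most $1+O(1/m_k)$. By Abel summation, $q$ and all its sections are $O(a^{-4})$ where $|\arg u|\ge a^{-4}/2$. Consequently,
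$$\sum\nolimits_l|\beta_{k,l}|=O(1/m_k)+O(1/a_k)=O(1/m_k).$$

Put $g=\sum_{k,l}\beta_{k,l}$. The series converges uniformly, and $\|g\|_\infty=O(1/m_1)$. The stages before the $k$th form a polynomial of degree at most $2N_k$ and modulus at most $1$. The remaining stages contribute $O(1/m_k)$. Bernstein's inequality gives
$$\omega(g,t)\le2N_kt+O(1/m_k).$$
Choosing $k$ with $N_k\le t^{-1/2}<N_{k+1}$, we obtain $\omega(g,t)=O(1/\log(1/t))$.

*Step 2: the upper bound.* The sum $g_n$ consists of complete blocks and of blocks cut by the truncation. The complete blocks contribute $O(1/m_1)$. The cut blocks belong to at most two consecutive stages, so each point of $\mathbb T$ lies in the peak set of at most one of them. The estimates for sections now give $\|g_n\|_\infty\le1+O(1/m_1)$.

*Step 3: the singular values.* Given $n\ge N_1$, take the stage $k$ and the index $l$ with $n_l\le n<n_l+a^8d$. Write $u=u_l$. The part of $\beta_{k,l}$ retained in $g_n$ is exactly
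$$\beta=z^{-n_l}\frac1\ell\sum_{a^8<j\le a^9}\frac{u^j}{j}.$$
As in Step 2, $|g_n-\beta|=O(1/m_1)$ on $\Omega_{k,l}$, and $|g_n-\beta|\le3$ everywhere.

Let $K=a^{10}/2$. Consider the $d$-dimensional space of functions
$$x=\phi y,\qquad \phi=K^{-1/2}\sum_{j=0}^{K-1}u^j,$$
where $y$ is a polynomial in $z$ of degree less than $d$. The functions $u^jy$ are mutually orthogonal. Hence $\|x\|_2=\|y\|_2$, and
$$\|u^jx-x\|_2\le2a^{-1/2}\|x\|_2\quad\text{for }0\le j\le a^9.$$
Since $z^{n_l}\beta$ is a convex combination of such powers $u^j$, we get $\|\beta x\|_2\ge(1-2a^{-1/2})\|x\|_2$. Moreover, $\beta x\in L_2^-$, because $(a^9+K)d\le n_l$.

Outside $\Omega_{k,l}$ we have $|\phi|=O(1/a)$. Thus $\|(g_n-\beta)x\|_2=O(1/m_1)\|x\|_2$, and
$$\|H_{g_n}x\|_2\ge\big(1-O(1/m_1)\big)\|x\|_2$$
on a space of dimension $d\ge n^{19/20}$. It remains to take $m_1$ large enough. ∎

**Procedure 2.** We reduce the matrix problem to the setting of Section IV.

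Changing the signs of $S^0$ and $J$ if necessary, assume that $J_r=1$. Choose $s<r$ with $J_s=-1$, and put $J'=[J]_{r-1}$. Since $\mathcal S_J$ is open, an arbitrarily small change of $S^0$ lets us assume that all $b_{ij}$ and $w_1,\dots,w_{r-1}$ are Laurent polynomials, and that $w=w_r$ is as in Section IV. By the Fejér–Riesz lemma, all entries of the triangular factor $M^0$ of $S^0$, except $f_r^+$, are then Laurent polynomials.

For $\psi\in L_\infty^-$, put
$$G_\psi=(M^0+\psi E_{rs})J(M^0+\psi E_{rs})^*.$$
Let $\xi$ be the row formed by the first $r-1$ entries of the last row of $M^0+\psi E_{rs}$.

Apply Lemma 2 to $[M^0]_{r-1}$. It gives a $J'$-unitary Laurent polynomial $W$, independent of $\psi$, such that $\Phi=[M^0]_{r-1}W$ and $\Phi^{-1}$ are bounded and analytic. With $\zeta=\xi W$ and $\Psi=\operatorname{diag}(\Phi,1)$, we have
$$G_\psi=\Psi\begin{pmatrix}J'&J'\zeta^*\\ \zeta J'&\zeta J'\zeta^*+w\end{pmatrix}\Psi^*.$$
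Use (2) and take the Schur complement of the block $J'$. It follows that $T(G_\psi)$ is injective if and only if the operator
$$\Delta(\psi)=T(w)+P_-\,\xi WJ'P_+W^*\xi^*\big|_{L_2^-} \tag{9}$$
is injective.

The commutator of $P_+$ and $W^*$ has finite rank, and $WJ'W^*=J'$. Up to an operator of bounded rank, the last term of (9) is therefore $\sum_{j<r}J_jH_{\xi_j}H_{\xi_j}^*$. Hankel operators of fixed Laurent polynomials have finite rank. So this sum equals $-H_\psi H_\psi^*$ up to an operator of bounded rank, and (6) holds.

**Procedure 3.** We correct the coefficients one at a time.

Fix $\lambda>0$ with $\mu<\lambda^2<\mu+h/3$. Take $\epsilon>0$ so small that
$$\sqrt\mu<\lambda(1-\epsilon)-\epsilon,\qquad \lambda(1+\epsilon)+\epsilon<\sqrt{\mu+h/3}, \tag{10}$$
and take $g$ from Lemma 4. Choose $n_*\ge n_0$ so that the conclusions of Lemma 4 hold for $n\ge n_*$ and the sum in (4) with $x=n_*$ is less than $\epsilon$.

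Go through the elements $n\ge n_*$ of $\Lambda$ in increasing order. Suppose that numbers $\delta_k$ with $|\delta_k|\le k^{-1/10}$ have been chosen for the earlier elements. By (10), the polynomial
$$\psi=\lambda g_n+\sum_{k\in\Lambda,\ n_*\le k<n}\delta_kz^{-k}$$
satisfies (i) and (ii). Let $\delta_n$ be the number given by Theorem 3. Finally, put
$$\eta=\lambda g+\sum_{n\in\Lambda,\ n\ge n_*}\delta_nz^{-n},\qquad S=G_\eta.$$

By (4) and Bernstein's inequality, the added series is Hölder continuous. The entries of $S$ are polynomials in $\eta$, $\bar\eta$, $w$ and $z^{\pm1}$, so $\omega(S,t)=O(1/\log(1/t))$. Also $\|\eta\|_\infty\le(\lambda+1)\epsilon$. For small $\epsilon$, therefore, $S\in\mathcal S_J$ and $S$ is as close to $S^0$ as we wish.

The triangular factor of $S$ is $M^0+\eta E_{rs}$. For large $N$, the truncation (1) leaves $M^0$ unchanged. Hence $S_N=G_{\eta_n}$, where $n$ is the largest element of $\Lambda$ not exceeding $(r-s)N$. By construction, $\Delta(\eta_n)$ is not injective, so neither is $T(S_N)$. By Lemma 1(a), $S_N$ is not factorable. This proves Theorem 1. ∎

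*Remark 2.* A small shift of the last diagonal entry does not restore the conclusion of Theorem 2. Apply the algorithm to $S+\tau E_{rr}$, where $\tau$ is a fixed small real number. This only replaces $w$ and $\mu$ by $w+\tau$ and $\mu+\tau$, and (10) remains true. By Theorem 3, $T(S_N)$ lies within $O(N^{-1/10})$ of a non-injective operator.

The functions $M_N^{\pm1}$ are uniformly bounded. If an output $S_N^+=M_NU$ exists, then (2) and $U^{-1}=JU^*J$ give $\|U\|_\infty^2\ge cN^{1/10}$ for large $N$. Since $U$ has degree $O(N)$, we get $\|S_N^+\|_p\ge c'N^{1/20-1/p}$. So no subsequence of the outputs is bounded in $L_p$ for $p>20$.

*Proof of the Corollary:* Let $\alpha_N$ be the infimum of $\|M_NU\|_2$ over the $J$-unitary Laurent polynomials $U$ of degree at most $r^2N$ for which $\det U$ is constant and $M_NU$ is analytic. Every output has norm at least $\alpha_N$. If $S_N$ is not factorable, then $\alpha_N=\infty$.

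The map $U\mapsto\|M_NU\|_2$ is a norm on a finite-dimensional space, and it depends continuously on $M_N\in L_2$. The conditions on $U$ are closed. By compactness, $\alpha_N$ is lower semicontinuous in $M_N$. In turn, $M_N\in L_2$ depends continuously on $S\in\mathcal S_J$, since uniform convergence of $\log w_j$ implies $L_2$ convergence of $f_j^+$.

The sets $\{S:\alpha_N\le k\text{ for all }N\ge k\}$, $k=1,2,\dots$, are thus closed in $\mathcal S_J$. By Theorem 1 they are nowhere dense. Outside their union, $\limsup\alpha_N=\infty$. ∎

## VI. Convergence of the algorithm

In this section we prove Theorem 2. In case (a), the functions $M_N$ need not converge uniformly. We show that the part responsible for this has no effect on the matrices $U_m$.

The entries $b_{ij}$ are rational functions of the entries of $S$ with nonvanishing denominators, so they also satisfy condition (a). By Jackson's theorem, $b_{ij}=t_{ij}+e_{ij}$, where $t_{ij}$ is a Laurent polynomial of degree at most $N$ and $\|e_{ij}\|_\infty=o(1/\log N)$. The function (1) then equals
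$$t_{ij}f_j^++\sum_{n=-(i-j)N}^{rN}c_n\{e_{ij}f_j^+\}z^n+\sum_{n>rN}c_n\{e_{ij}f_j^+\}z^n.$$
The first term tends uniformly to $\xi_{ij}$. The second is uniformly $O(\|e_{ij}\|_\infty\log N)=o(1)$. The third tends to zero in every $L_p$, $p<\infty$.

Let $Y_N$ be the strictly lower triangular matrix formed by the third terms. Then $A_N=M_N-Y_N$ is of type $N$ and tends uniformly to $M$. Write
$$M_N=(I+K_N)A_N,\qquad K_N=Y_NA_N^{-1}. \tag{11}$$
Since $A_N^{-1}$ has no frequencies below $-rN$, the matrix $K_N$ is analytic. It is strictly lower triangular and tends to zero in every $L_p$, $p<\infty$.

In case (b), $M_N$ is itself of type $N$ and tends uniformly to $M$ by Fejér's theorem. So (11) holds with $A_N=M_N$ and $K_N=0$.

In both cases, $[I+K_N]_m$ and its inverse are analytic and belong to every $L_p$, $p<\infty$. The recursions started with $M_N$ and with $A_N$ therefore admit exactly the same matrices $U_m$.

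Now $A_NJA_N^*\to S$ uniformly. By Lemma 1, its leading principal submatrices are factorable for large $N$. By Lemma 2, there is no breakdown. The output has the form $(I+K_N)X_N$, where $X_N$ is a $J$-spectral factor of $A_NJA_N^*$. By Lemma 1 again, $X_NC_N\to S_+$ in every $L_p$, $p<\infty$, for suitable constant $J$-unitary $C_N$. Hölder's inequality completes the proof. ∎

## VII. Examples

*A matrix close to a constant.* Take $S^0=J=\operatorname{diag}(-1,1)$ and $w(e^{i\theta})=1+\epsilon|\theta|$ for $|\theta|\le\pi$. Section V produces
$$S=\begin{pmatrix}-1&-\bar\eta\\-\eta&w-|\eta|^2\end{pmatrix},\qquad \Delta(\psi)=T(w)-H_\psi H_\psi^*. \tag{12}$$
This $S$ can be made arbitrarily close to $J$, so the condition number of $T(S)$ is arbitrarily close to one. Yet the algorithm breaks down at every $N\ge N_0$, for some $N_0\ge2$. We have not optimized the exponents, and the $N_0$ given by the proof is extremely large.

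*Failure at every order.* Let $S'$ be the matrix (12) with $w=1$ and $\eta=z^{-1}+3z^{-N_0}$. All nonzero singular values of its Hankel operator are at least $2$, so $S'\in\mathcal S_J$. For $1\le N<N_0$, the truncated symbol is $z^{-1}$, whose Hankel operator has the singular value $1$. Hence $T(S'_N)$ is not injective.

The direct sum $S\oplus S'$ thus belongs to $\mathcal S_{J\oplus J}$, and its truncation $S_N\oplus S'_N$ is never factorable. On this $4\times4$ matrix function, the algorithm breaks down at every $N\ge1$.

*Divergence without breakdown.* In (12), the operator $\Delta(\psi+\delta z^{-n})$ is singular exactly when
$$\det\big(I_n-[T(w)^{-1}]_n(H_\psi+\delta V_n)(H_\psi+\delta V_n)^*\big)=0.$$
The left-hand side is a polynomial of degree $2n$ in the real variable $\delta$, so it has finitely many zeros. In Procedure 3, we may therefore take an admissible $\delta_n$ that is not a zero but is arbitrarily close to the zero found there.

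By lower semicontinuity, this makes $\alpha_N$ as large as we please for the finitely many $N$ corresponding to $n$. For the resulting $S\in\mathcal S_J$, Lemmas 1 and 2 show that there is no breakdown at large $N$. Nevertheless, $\|S_N^+\|_2$ tends to infinity faster than any sequence prescribed in advance.
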